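# A Lower Bound on Shared State in Stepwise Rely-Guarantee Refinement of Two-thread Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rely-guarantee simulation proves a refinement one thread at a time. When no direct proof exists, one can add shared auxiliary variables or insert intermediate programs. We show that, in the worst case, no number of intermediate programs makes up for the shared variables. We construct pairs of two-thread Boolean programs with $O(n)$ local bits and $O(\log n)$ shared bits in which the second program simulates the first. Yet every chain of rely-guarantee simulations that connects them through two-thread programs contains a program with $\Omega(n)$ shared bits. This is tight. For pairs with at most two shared bits we obtain $\Omega(n/\log n)$. The bounds hold for chains of any length, with arbitrary local states and assertions. They remain true if the chain may also use thread-preserving backward simulations between finite-state programs.

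## 1 Introduction

Compositional reasoning is useful because the proof for one thread does not mention the local state of another. Zhang, Zhao, Sanán, Liu, Tiu, Lin and Sun [1] turn this idea into an automatic method for refinement checking. Their succinct automata separate local variables from global ones. Simulations are checked thread by thread and combined by a parallel composition rule, and successive refinements of closed programs can be chained. Each check involves only one thread, but it involves all global variables.

We ask how few global variables such a proof can use. Call the largest number of shared bits in a program of a refinement chain the *width* of the chain. A standard construction proves every thread-preserving simulation between finite-state programs in two steps, through an intermediate program in which all state is global. That gives up the benefit of compositionality. One might hope to use many narrow steps instead, each introducing a few shared auxiliary variables that the next step hides again.

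Counting communicated bits does not rule this out. A chain of $d$ programs of width $w$ carries $dw$ bits at each context switch, and threads can store what they learn in local variables. Counting therefore bounds only the product $dw$. To bound $w$ alone, we need a property of programs that survives a narrow step with no loss at all.

Our results are as follows. Throughout, every program in a chain has two threads, and threads are matched by index.

1. There are Boolean programs of size polynomial in $n$, with $O(n)$ local bits and $O(\log n)$ shared bits, for which the least width of a chain is $\Theta(n)$. For them, making everything global is optimal up to a constant factor.
2. With at most two shared bits in the given programs, width $\Omega(n/\log n)$ can be necessary. Both lower bounds allow infinite local state in the intermediate programs. They also allow prophecy steps, in the form of thread-preserving backward simulations between finite-state programs.
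3. With integer local variables, there is a single valid refinement between programs with two shared bits that has no chain of rely-guarantee simulations of finite width.

Thus no strategy for inferring invariants, environments or intermediate two-thread programs can make the rule of [1] complete for thread-preserving simulation while keeping the shared state small.

In our example, the abstract program repeatedly picks a solution to one of many search problems. Solutions are cheap to check and expensive to find, and earlier solutions determine which problem is the relevant one. A narrow program can record almost nothing about most of the problems. So if its state does not determine which problem is relevant, the next program in the chain cannot keep track of this either.

## 2 Related Work

We know of no earlier lower bound on the shared state of rely-guarantee refinement proofs that is independent of the number of steps. The closest work falls into three groups.

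*Auxiliary State.* Auxiliary variables go back to Owicki and Gries [2], and they make rely-guarantee reasoning complete [3]. Cohen and Namjoshi [4] expose local state gradually, and ghost variables are now used in machine-checked witnesses [5]. Hoenicke, Majumdar and Podelski [6] study a hierarchy of thread-modular proofs, ordered by how many threads an assertion relates. These works concern the annotation of one program. Our upper bound, Proposition 1, is the usual auxiliary variable construction and is not claimed as new.

*Simulations.* The rule of [1] builds on RGSim of Liang, Feng and Fu [7]. Layered refinement, in which variables are introduced and hidden along a sequence of programs, underlies Civl [8]. Civl also uses commutativity arguments, which our theorem does not cover. History and prophecy variables [9], and forward and backward simulations [10], give completeness theorems that place no limit on the intermediate system.

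*Communication Complexity.* Our search problem, and the symmetry between its solutions, come from Raz and Wigderson [11]. The appendix combines them with the information method of Bar-Yossef et al. [12] and the embedding of one instance in a parity due to Barak et al. [13]. Conditioning on an event of exponentially small probability is familiar from parallel repetition [14]. Iyer and Rao [15] prove a general XOR lemma for deterministic protocols. We need one for a promise problem on a small rectangle, and prove it directly. The new ingredients are the programs of Section 4 and the invariant of Section 5.

## 3 Refinement Chains

### 3.1 Programs and Simulations

A *program* $T$ consists of a set $G$ of global valuations, sets $L_1,L_2$ of local states, steps $(l,g)\xrightarrow{\sigma}_i(l',g')$ for each thread $i$, and a set of initial states in $S_T=L_1\times G\times L_2$. A local state includes the control location. Programs are closed, and their threads interleave. The *width* of $T$ is $\lceil\log|G|\rceil$. All logarithms are binary.

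We write $\overset{\sigma}{\Rightarrow}_i$ for a sequence of steps of thread $i$ labelled $\tau^*\sigma\tau^*$, or $\tau^*$ if $\sigma$ is the silent action $\tau$.

A *threadwise simulation* from $T$ to $\hat T$ is a relation $\rho\subseteq S_T\times S_{\hat T}$ with two properties. Every initial state is related to an initial state. If $(s,\hat s)\in\rho$ and $s\xrightarrow{\sigma}_i s'$, then $\hat s\overset{\sigma}{\Rightarrow}_i\hat s'$ for some $\hat s'$ with $(s',\hat s')\in\rho$.

A *succinct automaton* [1] is a thread annotated with an invariant $Inv_i\subseteq L_i\times G$ and with environment transitions $(l,g)\xrightarrow{env}(l,g')$ inside $Inv_i$. We require $Inv_i$ to be closed under the steps of thread $i$, so that the annotation discards no behaviour. The automata generated in [1] have this property. The two automata of a program are *compatible* if, whenever $(l,g)\in Inv_i$, $(o,g)\in Inv_{3-i}$ and $(l,g)\xrightarrow{\sigma}_i(l',g')$, the other automaton has the transition $(o,g)\xrightarrow{env}(o,g')$.

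The next definition collects the premises of the parallel composition rule [1, Definition 6 and Theorem 4]. We allow arbitrary relations in place of predicates. Condition 1 says that the preconditions cover the initial states, as is also required in [1, Theorem 5].

For relations $\theta_i\subseteq(L_i\times G)\times(\hat L_i\times\hat G)$, let $\theta_1\otimes\theta_2$ relate $(l_1,g,l_2)$ to $(\hat l_1,\hat g,\hat l_2)$ when $\theta_i(l_i,g;\hat l_i,\hat g)$ holds for both $i$.

**Definition 1.** *A rely-guarantee step from $T$ to $\hat T$ consists of compatible succinct automata for each program and relations $\theta_i\subseteq\iota_i\cap(Inv_i\times\widehat{Inv}_i)$, for $i=1,2$, such that:*

1. *$\theta_1\otimes\theta_2$ relates every initial state to an initial state.*
2. *If $\theta_i(l,g;\hat l,\hat g)$ and $(l,g)\xrightarrow{\sigma}_i(l',g')$, there is a response $(\hat l,\hat g)\overset{\sigma}{\Rightarrow}_i(\hat l',\hat g')$ with $\theta_i(l',g';\hat l',\hat g')$.*
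3. *If $\theta_i(l,g;\hat l,\hat g)$, $(l,g)\xrightarrow{env}(l,g')$, $(\hat l,\hat g)\xrightarrow{env^*}(\hat l,\hat g')$ and $\iota_i(l,g';\hat l,\hat g')$, then $\theta_i(l,g';\hat l,\hat g')$.*
4. *If $\iota_i(l,g;\hat l,\hat g)$, $\iota_{3-i}(o,g;\hat o,\hat g)$ and $\iota_i(l',g';\hat l',\hat g')$, then $\iota_{3-i}(o,g';\hat o,\hat g')$.*

The lower bound uses one consequence of this rule: a thread can choose its response without seeing the local states of the other thread.

**Definition 2.** *A local simulation is a pair $\theta_1,\theta_2$ satisfying Conditions 1 and 2, where the response in Condition 2 can be chosen so that, for all $o,\hat o$,*
$$\theta_{3-i}(o,g;\hat o,\hat g)\ \text{ implies }\ \theta_{3-i}(o,g';\hat o,\hat g').$$

**Lemma 1.** *Every rely-guarantee step is a local simulation.*

*Proof.* Take any response from Condition 2, and suppose $\theta_{3-i}(o,g;\hat o,\hat g)$. Compatibility gives $(o,g)\xrightarrow{env}(o,g')$. Applied to each step of the response, it gives $(\hat o,\hat g)\xrightarrow{env^*}(\hat o,\hat g')$. Condition 4 gives $\iota_{3-i}(o,g';\hat o,\hat g')$. Now apply Condition 3. ∎

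### 3.2 Chains and Their Width

We also admit prophecy steps, which need not be compositional. A *backward step* from a finite-state $T$ to a finite-state $\hat T$ is a relation $\rho\subseteq S_T\times S_{\hat T}$ such that:

- every reachable state is related to some state;
- initial states are related only to initial states;
- if $s$ is reachable, $s\xrightarrow{\sigma}_i s'$ and $(s',\hat s')\in\rho$, then $\hat s\overset{\sigma}{\Rightarrow}_i\hat s'$ for some $\hat s$ with $(s,\hat s)\in\rho$.

**Definition 3.** *A refinement chain is a finite sequence of programs in which each is connected to the next by a local simulation or a backward step. Its width is the largest width of its programs.*

Infinite local state does not help to reduce the width.

**Lemma 2.** *If two finite-state programs are connected by a chain of finite width, they are connected by a chain of the same width whose programs are all finite-state.*

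*Proof.* Let $T$ be the last infinite-state program of the chain. Both adjacent links are local simulations. Let $\theta_1,\theta_2$ be the link to its finite-state successor. Identify two local states $l$ of thread $i$ if they have the same set $\{(g,\hat l,\hat g):\theta_i(l,g;\hat l,\hat g)\}$. There are finitely many such sets. Replace $T$ by the quotient, whose steps and initial states are the images of those of $T$.

The relations $\theta_i$ are well defined on the quotient. A step of the quotient is answered by the response to any of its preimages.

For the link into $T$, take the images of its two relations. To answer a step, choose a related preimage, respond there, and take the image of the response. The implication in Definition 2 holds for every related preimage of a local state of the other thread, so it holds for the image. Repeat until no infinite-state program remains. ∎

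Two steps always suffice if all state may become global.

**Proposition 1.** *If there is a threadwise simulation $\rho$ between finite-state programs $T$ and $\hat T$, there are rely-guarantee steps from $T$ to a program $W$ and from $W$ to $\hat T$, where $W$ has width $\lceil\log(|S_T||S_{\hat T}|)\rceil$.*

*Proof.* The global valuations of $W$ are the pairs $(s,\hat s)$, and each thread has a single local state. The initial valuations are the pairs of initial states in $\rho$. Thread $i$ has a $\sigma$-step from $(s,\hat s)\in\rho$ to $(s',\hat s')\in\rho$ whenever $s\xrightarrow{\sigma}_i s'$ and $\hat s\overset{\sigma}{\Rightarrow}_i\hat s'$. Its invariant is $\rho$. Its environment may change everything except the local states of thread $i$ inside $s$ and $\hat s$. Annotate $T$ and $\hat T$ with trivial invariants and unrestricted environments. All three pairs of automata are compatible.

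In either link, let $\iota_1=\iota_2$ say that $\rho$ holds and that the global valuation of the other program equals its copy in $W$. Let $\theta_i$ say, in addition, that the local state of thread $i$ equals its copy. Conditions 1 and 2 hold by construction. Condition 3 holds because environments change neither this local state nor its copy. Condition 4 holds because $\iota_1=\iota_2$ mentions only global variables. ∎

## 4 A Refinement That Needs Shared State

### 4.1 The Programs

Fix $n$ and a set of $3n+2$ points. Let $\mathcal X$ be the family of sets of $n$ points. Let $\mathcal Y$ be the family of matchings with $n+1$ edges on these points, where each edge has a colour in $\{0,1\}$.

An *instance* is a pair $(U,M)\in\mathcal X\times\mathcal Y$. An edge of $M$ is *free* if it is disjoint from $U$. Every instance has a free edge, by counting. Let $\Omega$ be the set of instances with exactly one free edge. For these, let $f(U,M)$ be the colour of that edge.

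Put $m=6n$, and call the elements of $\{0,1\}^m$ *channels*. Each thread of the abstract program keeps registers $r,c\in\{0,1\}^m$. For a *command* $j\in\{0,\dots,m\}$ and a colour $\chi$, the operation `update(j,χ)` performs $r_j:=r_j\oplus\chi$ if $j\ge1$, and $c:=r$ if $j=0$.

A message consisting of an edge, a colour and a command has $\ell=O(\log n)$ bits. Choose $1\le k\le\ell$ and put $h=\lceil\ell/k\rceil+1$. The abstract program $\hat T_{n,k}$ is shown in Fig. 1. The concrete program $T_{n,k}$ is obtained by deleting the starred lines and their variables.

```
  Thread 1:                          Thread 2:
  while (true) {                     while (true) {
    for each channel e {               for each channel e {
      emit some U in X;                  emit some M in Y;
*     if (e=c) keep:=U;            *     if (e=c) pick (E,χ) in M;
    }                                  }
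    pass;                              emit some command j;
    repeat h-1 times {             *   update(j,χ);
*     read k bits from bus;            repeat h-1 times {
*     if (last repetition) {       *     bus:=next k bits of (E,χ,j);
*       decode (E,χ,j);                  pass;
*       await(E ∩ keep = ∅);           }
*       update(j,χ);                   pass;
*     }                              }
      pass;
    }
  }
```

**Fig. 1.** The programs $\hat T_{n,k}$ and, without the starred lines, $T_{n,k}$

The only global variables are a bit `turn` and the $k$-bit variable `bus`. A thread can move only when it holds the turn. The statement `pass` is a visible action that hands the turn over. The last `pass` of the outer loop also returns to the loop head and clears the thread's local variables other than $r$ and $c$. Initially thread 1 holds the turn and all other variables are zero.

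A set is emitted point by point, and a matching is emitted coloured edge by coloured edge. Each point or edge is a visible action, and a bit vector of used points keeps the output well formed. The statement `pick` runs during the emission and silently copies one edge as it goes by, so no matching is stored. Both programs therefore have size polynomial in $n$ and $O(n)$ local bits. Their widths are $1$ and $k+1$.

**Lemma 3.** *There is a threadwise simulation from $T_{n,k}$ to $\hat T_{n,k}$.*

*Proof.* Let $\hat T_{n,k}$ copy each step of $T_{n,k}$, executing the starred lines on the way. Let `pick` take the first emitted edge that is disjoint from `keep`. Such an edge exists, so the starred lines never block. The pairs of states reached in this way form the simulation. ∎

### 4.2 Main Results

The simulation in Lemma 3 resolves a choice of thread 2 by looking at a local variable of thread 1. The main theorem shows that this dependence cannot be spread over many narrow steps. It is proved in Section 5.

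**Theorem 1.** *For all sufficiently large $n$ and all $1\le k\le\ell$, the width $w$ of every refinement chain from $T_{n,k}$ to $\hat T_{n,k}$ satisfies*
$$2hw+1>n/4000.$$

We have $h=2$ for $k=\ell$, and $h=O(\log n)$ for $k=1$. Lemmas 1 and 3 and Proposition 1 therefore give the following.

**Corollary 1.** *For $k=\ell$, the two programs have $O(\log n)$ shared bits and the least width of a chain between them is $\Theta(n)$. For $k=1$, they have at most two shared bits and the least width is $\Omega(n/\log n)$.*

The framework of [1] also covers infinite domains. There a single example defeats every finite width.

**Corollary 2.** *There are two-thread programs with integer local variables and two shared bits that are related by a threadwise simulation, but by no chain of local simulations of finite width.*

*Proof.* Both programs start with the same phase, in which thread 1 visibly announces an arbitrary $n\ge1$ in unary. It sends the digits over a one-bit bus, and both threads record $n$. The phase ends with a `pass` of thread 2. The programs then behave as $T_{n,1}$ and $\hat T_{n,1}$, with bit vectors stored in integers. Lemma 3 gives the simulation.

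Suppose a chain of width $w$ exists, and fix $n$. Follow the announcement of $n$ through the chain, and make the resulting state of each program its only initial state. Restrict the first and last programs to their copies of $T_{n,1}$ and $\hat T_{n,1}$, which are closed under steps. This is a chain of width at most $w$, contradicting Theorem 1 for large $n$. ∎

## 5 Proof of the Lower Bound

Let $\mu$ be the uniform distribution on $\Omega$, and put
$$C=n/4000,\qquad \varepsilon=2^{-5n}.$$
The *parity* of a sequence of instances in $\Omega$ is the XOR of their values under $f$. We need one fact about two-party communication, proved in Appendix A. Alice holds the sets and Bob holds the matchings.

**Lemma 4.** *For all sufficiently large $n$ and every $S\ge1$, the following holds. Let $A\times B\subseteq\mathcal X^S\times\mathcal Y^S$ satisfy $\mu^S(A\times B)\ge2^{-\varepsilon S}$. Every deterministic protocol on $A\times B$ that exchanges at most $CS$ bits has the same transcript on two inputs in $(A\times B)\cap\Omega^S$ of different parities.*

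### 5.1 Oblivious Programs

A *letter* consists of one instance for each channel, together with a command. Fix an order for emitting sets and matchings. A letter then prescribes the visible actions in each of the $2h$ turns of one iteration of Fig. 1.

A run of an arbitrary program *reads* the letter if it splits into $2h$ *turns* with these visible actions. Here a turn is a sequence of steps of a single thread, and the threads alternate, starting with thread 1. A run reads a word if it reads its letters in succession. Local simulations and backward steps replace turns by turns, so they preserve the word that is read.

Process a word $u$ from left to right, starting with $r=c=0$. For a letter with command $0$, set $c:=r$. For a letter with command $j\ge1$, require the instance $(U,M)$ on channel $c$ to lie in $\Omega$, and set $r_j:=r_j\oplus f(U,M)$. If all these requirements are met, we call $u$ *unambiguous* and denote the final values by $r(u)$ and $c(u)$.

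**Definition 4.** *A state $s$ is blind if, for every channel $c$, some run from an initial state to $s$ reads an unambiguous word $u$ with $c(u)=c$. A program is oblivious if every word can be read from some blind state.*

The blind state may depend on the word. This freedom is what allows the property to pass along a chain without loss.

**Lemma 5.** *$T_{n,k}$ is oblivious, and $\hat T_{n,k}$ is not.*

*Proof.* The program $T_{n,k}$ can read every word from its initial state and return to that state. Every channel is $c(u)$ for some unambiguous $u$: set the required bits of $r$ and then issue command $0$. So the initial state is blind.

Now let $\hat T_{n,k}$ read an unambiguous word $u$ from its initial state. In each iteration the `await` precedes the last `pass` of thread 1, so the picked edge is free. By induction on $u$, both threads end with $r=r(u)$ and $c=c(u)$. Hence no state is blind. ∎

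### 5.2 Preservation under Refinement

**Lemma 6.** *If $T$ is oblivious and there is a backward step from $T$ to $\hat T$, then $\hat T$ is oblivious.*

*Proof.* Given a word $z$, take a run that reads $z$ from a blind state $s$. Its last state is reachable, so it is related to some state of $\hat T$. Simulating backwards gives a state $\hat s$, related to $s$, from which $z$ can be read. Every run from an initial state to $s$ can be simulated backwards from $\hat s$, and the resulting run starts in an initial state. So $\hat s$ is blind. ∎

The next lemma is the main step. Its hypothesis does not depend on the number of local states.

**Lemma 7.** *Let $n$ be large enough for Lemma 4. Let $T$ and $\hat T$ be finite-state programs of width at most $w$, where $2hw+1\le C$. If $T$ is oblivious and there is a local simulation from $T$ to $\hat T$, then $\hat T$ is oblivious.*

*Proof.* Write $\theta=\theta_1\otimes\theta_2$. For each step of a thread and each related abstract pair $(\hat l,\hat g)$, fix a response as in Definition 2. These responses lift runs of $T$ to runs of $\hat T$ and preserve $\theta$.

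Let $K\ge2$ bound the number of states of each program, and put $S=(m+1)\lceil\log K\rceil$. For $1\le j\le m$, a *$j$-block* is a word of $S$ letters, all with command $j$. We write it as $(x,y)$, where $x$ lists its sets and $y$ its matchings. A random block has independent instances, each with distribution $\mu$. Let $\omega$ be a fixed letter with command $0$.

Fix a word $z$. We shall find a blind state of $\hat T$ from which $z$ can be read.

*Step 1: Fixing the states between blocks.* For each tuple $(v_1,\dots,v_m)$, where $v_j$ is a $j$-block, choose a run of $T$ that reads $v_1\cdots v_m\,\omega z$ from a blind state. Record its first state and its states after each block. There are at most $K^{m+1}\le2^S$ possible records. For independent random blocks, some record $(s_0,\dots,s_m)$ thus has probability at least $2^{-S}$.

It follows that $s_0$ is blind and that $\omega z$ can be read from $s_m$. Moreover, for each $j$, a random $j$-block can be read from $s_{j-1}$ to $s_j$ with probability at least $2^{-S}$.

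*Step 2: Fixing the global valuations.* A run that reads a block has $2hS$ turns. There are at most $2^{2hwS}$ sequences of global valuations at the ends of these turns. Hence, for each $j$, there is one such sequence for which the set $R_j$ of $j$-blocks readable from $s_{j-1}$ to $s_j$ with that sequence satisfies
$$\Pr[R_j]\ \ge\ 2^{-(2hw+1)S}\ \ge\ 2^{-CS}.$$

Take runs witnessing $(x,y)\in R_j$ and $(x',y')\in R_j$. The turns of thread 1 in the first run fit together with the turns of thread 2 in the second, and they witness $(x,y')\in R_j$. So $R_j$ is a rectangle $A_j\times B_j$. Fix witnessing turns of thread 1 for each $x\in A_j$, and of thread 2 for each $y\in B_j$.

*Step 3: Choosing a channel.* Let $A_j^c\times B_j^c\subseteq\mathcal X^S\times\mathcal Y^S$ be the projection of $R_j$ to channel $c$. Since the channels are independent,
$$2^{-CS}\ \le\ \Pr[R_j]\ \le\ \prod_c\mu^S(A_j^c\times B_j^c).$$
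For each $j$, at most $C/\varepsilon$ of the factors are smaller than $2^{-\varepsilon S}$. We have $mC/\varepsilon=6n^2\,2^{5n}/4000<2^m$. So some channel $c$ satisfies
$$\mu^S(A_j^c\times B_j^c)\ge2^{-\varepsilon S}\quad\text{for all } j.$$

As $s_0$ is blind, it is reached by reading an unambiguous word $u$ with $c(u)=c$. Lifting this run gives a state $\hat s_0$ with $(s_0,\hat s_0)\in\theta$, reached in $\hat T$ by reading $u$ from an initial state.

*Step 4: Losing one bit in each block.* Suppose $\hat s_{j-1}$ has been defined, with $(s_{j-1},\hat s_{j-1})\in\theta$. Consider the following protocol on $A_j^c\times B_j^c$.

Alice extends her input in a fixed way to some $x\in A_j$. Bob extends his to some $y\in B_j$. The turns fixed in Step 2 form a run from $s_{j-1}$ to $s_j$, and each player knows the turns of one thread. The players lift this run from $\hat s_{j-1}$, one turn at a time. The player whose thread moves computes the responses alone and sends the resulting global valuation of $\hat T$. At the end, each player sends the final abstract local state of that player's thread.

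The protocol exchanges at most
$$2hwS+2\lceil\log K\rceil\ \le\ (2hw+1)S\ \le\ CS$$
bits, and its transcript determines the last state of the lifted run. Lemma 4 therefore yields $j$-blocks $v_j^0,v_j^1$ and a single state $\hat s_j$ such that:

- $(s_j,\hat s_j)\in\theta$;
- both blocks can be read from $\hat s_{j-1}$ to $\hat s_j$;
- the instances of $v_j^e$ on channel $c$ lie in $\Omega$ and have parity $e$.

*Step 5: A blind state.* Lift the run that reads $\omega z$ from $s_m$, starting at $\hat s_m$. Let $\hat s$ be the state after $\omega$. Then $z$ can be read from $\hat s$. For every $e\in\{0,1\}^m$, the word
$$u\,v_1^{e_1}\cdots v_m^{e_m}\,\omega$$
leads from an initial state of $\hat T$ to $\hat s$. The current channel remains $c$ throughout the blocks, so this word is unambiguous. Its final channel is $r(u)\oplus e$, which ranges over all channels. Hence $\hat s$ is blind. ∎

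*Proof of Theorem 1.* Suppose there is a chain of width $w$ with $2hw+1\le C$. By Lemma 2, we may take all its programs to be finite-state. The first is oblivious by Lemma 5. By Lemmas 6 and 7, so is the last. This contradicts Lemma 5. ∎

## 6 Conclusions and Future Work

For chains of two-thread programs, the separation of local and global variables in [1] cannot always be maintained. Some refinements require an intermediate program whose shared state is, up to a constant factor in bits, as large as the entire state of the given programs. Longer chains, more local state and finite-state prophecy do not change this.

Three questions remain. With two shared bits, our bounds differ by a factor of $\log n$. Our example relies on a silent choice in the abstract program, so it gives no such bound for safety verification. Finally, the proof does not cover rules that add threads, reorder steps of different threads, or use infinite-state prophecy.

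## A Proof of Lemma 4

We write $\mathrm{TV}$ for total variation distance. The Hellinger distance $d_H$ is defined by $d_H(P,Q)^2=1-\sum_x\sqrt{P(x)Q(x)}$. We use three facts from [12].

- **(F1)** $d_H$ is a metric, and $\mathrm{TV}\le\sqrt2\,d_H$.
- **(F2)** If $Z$ is a uniform bit and $\Pi$ has law $P_Z$ given $Z$, then $I(Z;\Pi)\ge d_H(P_0,P_1)^2$.
- **(F3)** If $P_{xy}$ is the transcript law of a private-coin protocol on input $(x,y)$, then $d_H(P_{xy},P_{x'y'})=d_H(P_{xy'},P_{x'y})$.

Permutations of the points and changes of colours act transitively on each of $\Omega$, $\mathcal X$ and $\mathcal Y$. So both marginals of $\mu$ are uniform. Each matching occurs in $\Delta_1=(n+1)2^n$ instances of $\Omega$, and each set occurs in $\Delta_2=|\Omega|/|\mathcal X|$ of them.

### A.1 One Instance

**Lemma 8.** *Consider a private-coin protocol on $\mathcal X\times\mathcal Y$ whose output is a function of its transcript $\Pi$. Suppose that, for $(U,M)\sim\mu$, the output differs from $f(U,M)$ with probability at most $1/16$. Then*
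$$I(U;\Pi\mid M)+I(M;\Pi\mid U)\ \ge\ n/512.$$

*Proof.* Let $D$ consist of the following independent uniform choices:

- a naming of the points as $p_0,q_0$ and $p_i,q_i,q_i'$ for $1\le i\le n$;
- colours $\chi_0,\dots,\chi_n$;
- switches $o_1,\dots,o_n\in\{1,2\}$.

If $o_i=1$, let $\alpha_i$ be a uniform bit and $\beta_i=0$. If $o_i=2$, let $\alpha_i=0$ and let $\beta_i$ be a uniform bit.

The set $U$ contains $p_i$ if $\alpha_i=0$, and $q_i'$ otherwise. The matching $M$ contains $\{p_0,q_0\}$ with colour $\chi_0$. Its $i$-th edge has colour $\chi_i$, and is $\{p_i,q_i'\}$ if $\beta_i=0$ and $\{p_i,q_i\}$ otherwise. The $i$-th edge would be free only for $\alpha_i=\beta_i=1$. By symmetry, $(U,M)\sim\mu$, and $f(U,M)=\chi_0$.

Given $D$, the inputs $U$ and $M$ are independent. Given the inputs, $\Pi$ is independent of $D$. Hence
$$I(U;\Pi\mid M)\ge I(U;\Pi\mid M,D)\ge I(U;\Pi\mid D),\qquad I(M;\Pi\mid U)\ge I(M;\Pi\mid U,D).$$
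The sum in the statement is thus at least $I(U,M;\Pi\mid D)$. The pairs $(\alpha_i,\beta_i)$ are independent given $D$, so this is at least $\sum_i I_i$, where $I_i=I(\alpha_i,\beta_i;\Pi\mid D)$. We show that $I_i\ge1/512$.

Let $D'$ be $D$ without $o_i$. For fixed $D'$, let $P_{ab}$ be the transcript law when $(\alpha_i,\beta_i)$ is set to $(a,b)$ and the other bits are drawn as above. The players can draw those bits privately, so (F3) applies. With (F1) and (F2), it gives
$$\mathbb E\,d_H(P_{00},P_{11})^2=\mathbb E\,d_H(P_{10},P_{01})^2\le2\,\mathbb E\big[d_H(P_{00},P_{10})^2+d_H(P_{00},P_{01})^2\big]\le4I_i .$$

The event $\alpha_i=\beta_i=0$ has probability $1/2$ and is independent of $D'$. So under $P_{00}$, on average over $D'$, the output equals $\chi_0$ with probability at least $7/8$.

When $\alpha_i=\beta_i=1$, exchanging $(p_0,q_0,\chi_0)$ with $(p_i,q_i,\chi_i)$ preserves the law of $D'$ and leaves the input unchanged. The output is therefore equally likely to be $\chi_0$ and to be $\chi_i$. These two probabilities sum to at most $1+\Pr[\chi_0=\chi_i]=3/2$, so each is at most $3/4$.

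Thus $\mathbb E\,\mathrm{TV}(P_{00},P_{11})\ge1/8$. By (F1) and convexity, $\mathbb E\,d_H(P_{00},P_{11})^2\ge1/128$, and so $I_i\ge1/512$. ∎

### A.2 Many Instances on a Rectangle

Suppose, contrary to Lemma 4, that the transcript $\Pi$ determines the parity on $(A\times B)\cap\Omega^S$. Let $(\mathbf U,\mathbf M)=(U_t,M_t)_{t\le S}$ be uniform on this set. We derive a protocol that contradicts Lemma 8.

*Choosing a coordinate.* We have $H(\mathbf U,\mathbf M)\ge S(\log|\Omega|-\varepsilon)$. Therefore
$$H(\mathbf U\mid\mathbf M)\ge S(\log\Delta_1-\varepsilon),\qquad H(\mathbf M\mid\mathbf U)\ge S(\log\Delta_2-\varepsilon).$$
Conditioning also on $\Pi$ lowers each of these entropies by at most $CS$.

Put $Z_t=(U_{<t},M_{>t})$. For a value $\zeta$ of $Z_t$, define
$$\begin{aligned}
a(t,\zeta)&=\log(\Delta_1\Delta_2)-H(U_t\mid M_t,Z_t=\zeta)-H(M_t\mid U_t,Z_t=\zeta),\\
b(t,\zeta)&=\log(\Delta_1\Delta_2)-H(U_t\mid M_t,\Pi,Z_t=\zeta)-H(M_t\mid U_t,\Pi,Z_t=\zeta).
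\end{aligned}$$
Both are nonnegative, because $(U_t,M_t)\in\Omega$. We have
$$H(U_t\mid M_t,Z_t)\ge H(U_t\mid\mathbf M,U_{<t}),\qquad H(M_t\mid U_t,Z_t)\ge H(M_t\mid\mathbf U,M_{>t}),$$
and the same inequalities hold with $\Pi$ added to all conditions. By the chain rule, for uniform $t$ and $\zeta$ distributed as $Z_t$,
$$\mathbb E\,a\le2\varepsilon,\qquad\mathbb E\,b\le2(\varepsilon+C).$$
By Markov's inequality, we can fix $(t,\zeta)$ with $a\le6\varepsilon$ and $b\le6(\varepsilon+C)$. Let $\nu$ be the law of $(U_t,M_t)$ given $Z_t=\zeta$, with marginals $\nu_1$ and $\nu_2$.

*The law $\nu$ is close to $\mu$.* The number $a$ is the sum of the relative entropies of $\nu$ with respect to $\nu_2(M)\mu(U\mid M)$ and to $\nu_1(U)\mu(M\mid U)$. By Pinsker's inequality, $\nu$ is within total variation distance $\delta=\sqrt{3\varepsilon}$ of each of these two laws.

Let $\Gamma$ be the Markov kernel on $\mathcal X$ that draws $M$ from $\mu(\cdot\mid U)$ and then $U'$ from $\mu(\cdot\mid M)$. Taking marginals in the two estimates gives $\mathrm{TV}(\nu_1,\nu_1\Gamma)\le2\delta$. The uniform distribution $\mu_1$ on $\mathcal X$ is stationary for $\Gamma$.

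Given $(U,M)\in\Omega$ and $0\le i\le n$, at least one of the $\Delta_1\le4^n$ choices of $U'$ has $|U\cap U'|=i$: replace $n-i$ points of $U$ by their partners in $M$. By symmetry, $\Gamma(U,U')$ depends only on $|U\cap U'|$. Hence $\Gamma(U,U')\ge4^{-n}/|\mathcal X|$ for all $U,U'$, so $\Gamma$ contracts total variation distance by a factor $1-4^{-n}$. It follows that
$$\mathrm{TV}(\nu_1,\mu_1)\le2\delta+(1-4^{-n})\,\mathrm{TV}(\nu_1,\mu_1).$$
Consequently
$$\xi:=\mathrm{TV}(\nu,\mu)\ \le\ \delta+\mathrm{TV}(\nu_1,\mu_1)\ \le\ 3\delta\,4^n\ \le\ 6\cdot2^{-n/2}.$$

*A protocol for one instance.* On input $(U,M)$, the players put $U_t=U$ and $M_t=M$, and take $U_{<t}$ and $M_{>t}$ from $\zeta$.

Alice privately draws $U_{>t}$ from $\prod_{i>t}\mu(U_i\mid M_i)$, conditioned on $\mathbf U\in A$. Bob privately draws $M_{<t}$ from $\prod_{i<t}\mu(M_i\mid U_i)$, conditioned on $\mathbf M\in B$. They run the given protocol. Alice then sends the parity of the instances after $t$, all of which she knows. Bob sends the parity of the instances before $t$. A player whose conditioning event has probability zero uses a fixed element of $A$ or $B$ instead, and sends $0$.

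Let $\Pi'$ be the whole transcript. The output is the XOR of the last two bits and the parity determined by $\Pi$. If $\Pi$ does not occur on $(A\times B)\cap\Omega^S$, the output is $0$.

Suppose $(U,M)\sim\nu$. Since $A\times B$ is a rectangle, the sampled input has exactly the law of $(\mathbf U,\mathbf M)$ given $Z_t=\zeta$. The protocol therefore never errs under $\nu$, and errs with probability at most $\xi$ under $\mu$. As $\Pi'$ adds two bits to $\Pi$,
$$\log(\Delta_1\Delta_2)-H_\nu(U\mid M,\Pi')-H_\nu(M\mid U,\Pi')\ \le\ b+4.$$

*Passing from $\nu$ to $\mu$.* If two laws of a pair $(X,Y)$ are at distance $\xi$ and $X$ takes at most $N$ values, their values of $H(X\mid Y)$ differ by at most $1+\xi\log N$. To see this, couple the laws so that they agree with probability $1-\xi$, and condition on whether they agree.

The laws of $(U,M,\Pi')$ under $\nu$ and $\mu$ are at distance $\xi$, and $\xi\log(|\mathcal X||\mathcal Y|)=O(2^{-n/2}n\log n)$. Hence
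$$I_\mu(U;\Pi'\mid M)+I_\mu(M;\Pi'\mid U)\ \le\ b+6+o(1)\ \le\ 6C+7$$
for large $n$, independently of $S$. For large $n$ we also have $\xi\le1/16$ and $6C+7<n/512$. This contradicts Lemma 8 and proves Lemma 4. ∎
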